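# The trade-off between iterations and bits in distributed learning with sparse losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient compression saves bits at the price of iterations, and data sparsity is known to lower this price. This paper determines the best possible exchange rate. Consider a smooth and strongly convex problem with condition number $\kappa$, in which the loss of each worker depends on a fixed number $k\ge3$ of features. Up to logarithmic factors, we solve it in $R$ rounds with $B$ transmitted bits per worker whenever $R\,B^{2/(k-2)}\ge\sqrt\kappa$. We also prove that no protocol improves on this curve by a power of $\kappa$. The lower bound allows arbitrary encodings, randomization and unlimited local computation, and it holds for conflict graphs of bounded degree. In particular, with one quantized first-order message per worker and iteration, the optimal iteration count is $\kappa^{1/2-1/k+o(1)}$, which is polynomially smaller than that of accelerated gradient descent.

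## 1. Introduction

Learning from sparse data leads to problems of the form

$$
\min_{x\in\mathbb R^d}\ f(x)=\sum_{i=1}^m f_i(A_ix).\tag{1.1}
$$

The known matrix $A_i\in\mathbb R^{k\times d}$ extracts the few features that matter to worker $i$. The convex loss $f_i:\mathbb R^k\to\mathbb R$ is known only to that worker. Examples include generalized linear models, graphical models with small cliques, and networks of locally coupled agents.

In a master-worker architecture, the master collects the local gradients and takes a step. With condition number $\kappa$, gradient descent needs about $\kappa$ such rounds and its accelerated version about $\sqrt\kappa$ [3]. Quantization [2] shortens the messages, but each worker still sends one message in every round.

Khirirat, Feyzmahdavian and Johansson [1] studied compression and sparsity together. They measured sparsity by the degree of the *conflict graph*, in which two workers are adjacent if they share a coordinate. They then showed how this degree and the quantizer accuracy enter the iteration and bit counts of several gradient methods. Their aim was to understand how iterations can be exchanged for communication. Bounds for particular methods leave the underlying question open: what is the best exchange that *any* method can achieve on sparse problems?

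**Contributions.** We answer this question for every fixed $k$, up to a factor $\kappa^{o(1)}$, when the number of workers and the inverse accuracy are polynomial in $\kappa$. For $k\ge3$, the optimal trade-off between the number of rounds $R$ and the total number of bits $B$ sent by a worker is

$$
R\cdot B^{2/(k-2)}=\kappa^{1/2+o(1)}.\tag{1.2}
$$

The table shows three points on this curve, with logarithmic factors omitted.

| Method | Rounds | Total bits per worker |
|---|---|---|
| Quantized accelerated gradient descent | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| This paper, fewest bits | $\kappa^{1/2}$ | $1$ |
| This paper, one message per round | $\kappa^{1/2-1/k}$ | $\kappa^{1/2-1/k}$ |
| This paper, fewest rounds | $1$ | $\kappa^{(k-2)/4}$ |

The upper bound is attained by a method whose workers send only quantized gradients and function values. The lower bound holds for all communication protocols, even if every coordinate is shared by at most three workers. For $k\le2$, polylogarithmically many rounds and bits suffice simultaneously. A polynomial trade-off therefore first appears at three features per worker.

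**Related work.** Compressed methods with linear and accelerated rates were developed in [4, 5]. The lower bounds in [6, 7] restrict the form of the algorithm, and [6] also lets an adversary choose the compressor. Lower bounds for unrestricted protocols go back to Tsitsiklis and Luo [8] and were extended in [9, 10, 12]. They concern dimension, accuracy and the number of machines, rather than the exchange between rounds and bits.

The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [11], and its refinement by Ghadiri et al. [12]. For fixed $k$, they minimize sparse convex sums with $\widetilde O(m)$ gradient queries and $\widetilde O(m)$ bits in total. Their queries are sequential, so the resulting bound on the number of rounds is also $\widetilde O(m)$. Our bounds depend only logarithmically on $m$ and hold for each individual worker. Scalar losses have long been treated by scaling techniques [13], and two-variable losses are the subject of the recent preprint [14]. Our main results concern $k\ge3$.

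The proofs use several known ideas. Cutting an outer approximation of an epigraph at a point selected by the entropic barrier [16] comes from [11]. We combine this with Dudley's approximation of convex bodies [15], reweighting in the spirit of Clarkson [18], and the Rademacher–Menshov dyadic argument. The lower bound uses pointer chasing [19], Shamir's secret sharing [20], the inner-product extractor [23], and decompositions of rectangles into dense pieces [21, 22].

## 2. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Constants in $O_k(\cdot)$ depend only on $k$.

**Assumption 2.1.** Every $f_i$ is convex and $L$-smooth.

**Assumption 2.2.** The total loss $f$ is $\mu$-strongly convex.

**Assumption 2.3.** The matrices $A_i$ are known to all nodes, and $\sum_iA_i^TA_i\preceq\sigma I$.

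The total loss is then $\sigma L$-smooth, and we define

$$
\kappa=\sigma L/\mu\ge1 .
$$

If each $A_i$ selects at most $k$ coordinates, one can take $\sigma$ to be the largest number of workers sharing a coordinate. This is at most $1+\Delta_{\max}$, where $\Delta_{\max}$ is the maximum degree of the conflict graph. The losses $\ell(a_i^Tx,b_i)$ considered in [1] have $k=1$. By adding a zero row, we may always assume $k\ge2$.

The nodes know $L,\mu,\sigma$ and a number $\varepsilon_0\ge\frac{\sigma}{2\mu}\sum_i\|\nabla f_i(0)\|^2$, which bounds $f(0)-f^\star$. The goal is a point $x$ with $f(x)-f^\star\le\varepsilon$, where $\varepsilon\le\varepsilon_0$. All logarithmic factors are expressed through

$$
\Lambda=\log(3m\kappa\varepsilon_0/\varepsilon).
$$

## 3. Protocols and quantized cuts

We begin with the class of methods to which the lower bound applies.

**Definition 3.1.** An *$(R,B)$-protocol* runs for $R$ rounds. In each round, the master sends arbitrary messages to the workers, and each worker replies with a binary string, possibly empty. The replies of any one worker have total length at most $B$. After the last round, the master outputs a point. Local computation is unrestricted, and the nodes may share random bits.

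As in [1], only traffic from workers to the master is counted. The definition covers sparsification, quantization, error feedback, local training and the transmission of higher-order information.

Our own method uses just one kind of message.

**Definition 3.2.** A *$\delta$-cut* of a convex function $\varphi$ at $u$ is an affine function $a\le\varphi$ with $a(u)\ge\varphi(u)-\delta$.

**Lemma 3.3.** *Let $\varphi:\mathbb R^k\to\mathbb R$ be differentiable and $1$-strongly convex. Round $\varphi(u)$ to an adjacent multiple $\hat v$ of $\delta/4$. Round each entry of $\nabla\varphi(u)$ to an adjacent multiple of $\sqrt{\delta/k}$, obtaining $\hat g$. Then $a(z)=\hat v+\langle\hat g,z-u\rangle-3\delta/4$ is a $\delta$-cut at $u$.*

*Proof.* See Appendix A. ∎

The rounding may be deterministic, or unbiased and random as in [1, 2].

## 4. Convergence Analysis of a Quantized Cutting-Plane Method

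The method solves a sequence of proximal subproblems. Each subproblem is solved in phases, and each phase halves a duality gap in two stages.

1. Every worker sends a batch of cuts, which gives a coarse lower model of its loss near the current point. The worker can generate this batch locally.
2. The master repeatedly minimizes the sum of the models plus one weighted barrier per worker. A worker replies only if its new cut excludes the master's point. In that case its barrier weight is increased. The phase ends with an average of the master's points.

The reweighting ensures that every worker replies only polylogarithmically often in the second stage, however long that stage lasts. The first stage limits the error caused by these few rounds. A finer initial model costs more bits and permits a shorter second stage.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold with $k\ge2$, and let $1\le W\le\sqrt\kappa$. There is a deterministic $(R,B)$-protocol that returns $x$ with $f(x)-f^\star\le\varepsilon$, where*

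$$
R=O_k\big(W\Lambda^6\big),\qquad B=O_k\Big(\big(\sqrt\kappa/W\big)^{(k-2)/2}\Lambda^6\Big).
$$

*The workers access their losses only through values and gradients. Their messages consist of quantized cuts of $O_k(\Lambda)$ bits each.*

*Proof.* See Appendix B. ∎

With $W=\sqrt\kappa$, the method keeps the accelerated iteration count while each worker sends only $O_k(\Lambda^6)$ bits in the whole run. Balancing the two stages gives the following result.

**Corollary 4.2.** *If each worker may send one quantized cut per round, then $O_k(\kappa^{1/2-1/k}\Lambda^6)$ rounds suffice.*

*Proof.* For $W=\kappa^{1/2-1/k}$ we have $(\sqrt\kappa/W)^{(k-2)/2}=W$. Send the first-stage cuts one per round. ∎

Thus the exponent is $0$ for two features, $1/6$ for three and $1/4$ for four. This does not contradict the classical $\sqrt\kappa$ lower bound [3]. Although its hard function is sparse, that bound requires the iterates to lie in the span of past gradients.

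## 5. Lower Bound for Arbitrary Protocols

A quadratic loss in $k$ variables can be transmitted in one short message, so the usual hard instances give nothing here. We use squared distances to cones instead.

A circular cone in $\mathbb R^k$ has about $\gamma^{-(k-2)/2}$ disjoint caps of depth $\gamma$. A worker can store one bit in each cap, by removing or keeping it. A removed cap acts with stiffness about $\kappa\gamma^2$, which is enough to steer a signal through about $\gamma\sqrt\kappa$ consecutive decisions. Eliminating $\gamma$ between these two counts gives (1.2). The next theorem makes this precise.

**Theorem 5.1.** *Fix $k\ge3$ and $\eta\in(0,1/2)$. Let $\kappa$ be sufficiently large, and let $R,B\ge1$ be integers with*

$$
R\,B^{2/(k-2)}\le\kappa^{1/2-\eta}.
$$

*There are coordinate-selection matrices $A_i$ with $m,d\le\kappa^{3k}$ that have the following properties.*

1. *Each worker has at most $k$ coordinates, and each coordinate belongs to at most three workers. In particular, $\Delta_{\max}\le2k$.*
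2. *For $\mu=1$, $\sigma=3$, $L=\kappa/3$, $\varepsilon_0=\kappa^2$ and $\varepsilon=1$, every $(R,B)$-protocol fails with probability at least $9/10$ on some instance satisfying Assumptions 2.1–2.3.*

*Proof.* See Appendix C. ∎

**Corollary 5.2.** *Fix $k\ge3$, and consider problems with $m\le\kappa^{3k}$ and $\varepsilon_0/\varepsilon=\kappa^2$. As $\kappa\to\infty$, the optimal worst-case number of rounds for success probability $1/2$ is*

1. *$\kappa^{1/2-2\beta/(k-2)+o(1)}$, if each worker may send $\kappa^\beta$ bits in total, for fixed $0<\beta\le(k-2)/4$;*
2. *$\kappa^{1/2-1/k+o(1)}$, if each worker may send $b$ bits per round, for $\log^2\kappa\le b\le\kappa^{o(1)}$.*

*Both statements remain true under the restriction $\Delta_{\max}\le2k$.*

*Proof.* Here $\Lambda=O_k(\log\kappa)$, so the upper bounds follow from Section 4. For the lower bounds, apply Theorem 5.1 with $B=\lfloor\kappa^\beta\rfloor$ and $B=\lfloor bR\rfloor$, respectively, and let $\eta\to0$. ∎

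## 6. Conclusions and Future Work

For losses with a fixed number of features, the exchange between iterations and communication follows the curve (1.2). Quantized first-order messages attain it, and neither better encodings nor more local work can improve its exponent.

The results concern communication only. The constants grow rapidly with $k$, and the master solves a large convex problem in each round. The lower bound concerns the largest budget of any worker, not the average budget. It would be interesting to treat average budgets, to count traffic from the master, and to reduce the remaining $\kappa^{o(1)}$ gap to logarithmic factors.

## Appendix A. Proof of Lemma 3.3

Let $g=\nabla\varphi(u)$, so that $\|g-\hat g\|^2\le\delta$. By strong convexity,

$$
\varphi(z)\ge\varphi(u)+\langle g,z-u\rangle+\tfrac12\|z-u\|^2\ge\varphi(u)+\langle\hat g,z-u\rangle-\delta/2\ge a(z).
$$

Also $a(u)=\hat v-3\delta/4\ge\varphi(u)-\delta$. ∎

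## Appendix B. Proof of Theorem 4.1

Divide all losses, $\varepsilon$ and $\varepsilon_0$ by $\mu/\sigma$, and subtract constants. We may then assume $\mu=\sigma$, $L=\kappa$, $f_i(0)=0$ and $\sum_i\|\nabla f_i(0)\|^2\le2\varepsilon_0$. Put

$$
K=\kappa+1,\qquad\gamma=W/\sqrt K,\qquad X=[-4,4]^k,\qquad V=17kK.
$$

We use Grünbaum's inequality for log-concave densities: every half-space containing the mean has probability at least $1/e$ [17, Lemma 5.12].

We also use an elementary bound. Suppose $E\ge0$ and $E(u)\le E(z)+\langle\nabla E(z),u-z\rangle+\frac K2\|u-z\|^2$ for all $u,z$. Minimizing the right side over $u$ gives $\|\nabla E\|^2\le2KE$, and hence

$$
\sqrt{E(u)}\le\sqrt{E(z)}+\sqrt{K/2}\,\|u-z\|.\tag{B.1}
$$

In particular, $E(u)\le2E(0)+K\|u\|^2$. If $E(0)\le1$, then $E\le V$ on $X$.

The first lemma describes the first stage of a phase.

**Lemma B.1.** *Let $E:\mathbb R^k\to[0,\infty)$ be convex and $K$-smooth, with $E(0)\le1$. There is $\delta\le1/(10m)$, independent of $E$ and with $\log(1/\delta)=O_k(\Lambda)$, for which the following holds. One can adaptively request $O_k(\gamma^{-(k-2)/2}\Lambda^3)$ $\delta$-cuts at points of $X$ such that, if $\ell$ is the maximum of these cuts and zero, every $u\in X$ has some $s\in[1/(2W),1]$ with*

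$$
E(su)\le1.1\,s\,\ell(u)+2E(0)+84\|u\|^2+1/m.\tag{B.2}
$$

*Proof.* Consider the radii $r=4,2,1,\dots,r_0$, where $r_0$ is the first one not exceeding $(kKm)^{-1/2}$. Let $\delta=\gamma r_0^2/(1600k)$. We will ensure that, for each of these radii,

$$
E(u)\le1.1\,\ell(u)+84W^2r^2\qquad\text{whenever }\|u\|_\infty=r.\tag{B.3}
$$

This implies (B.2). If $\|u\|_\infty/W<r_0$, take $s=1/W$ and use $E(su)\le2E(0)+Kkr_0^2$. Otherwise, let $r$ be the largest radius not exceeding $\|u\|_\infty/W$, and take $s=r/\|u\|_\infty$. Then $Wr\le\|u\|$ and $\ell(su)\le s\ell(u)+E(0)$, so (B.3) at $su$ gives (B.2).

*The queries.* Fix a radius $r$ and a facet $F$ of $[-r,r]^k$, and work in the hyperplane containing $F$. Dilate $F$ by a factor two about its center, and let $S$ be the relative boundary of the result. Then

$$
r\le\|u-w\|\le3\sqrt k\,r\qquad(u\in F,\ w\in S).
$$

Since $S$ has dimension $k-2$, it has a $\sqrt\gamma\,r$-net of size $O_k(\gamma^{-(k-2)/2})$.

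Consider the levels $v=W^2r^2(41/40)^j$, $j\ge0$, up to the first one that is at least $V$. For each level, put $b=400kr^2/v\le400k$. For a convex function $g$, define

$$
G_g(z)=b\,(g(z)-v)_++\tfrac12\|z-w\|^2,\qquad M_g(w)=\min_{z\in F}G_g(z).
$$

For each net point $w$, run the center-of-gravity method on $F$ as follows. At the current centroid $z_t$, obtain a $\delta$-cut $a_t$ of $E$. Choose $g_t\in\partial G_{a_t}(z_t)$ and discard all $z$ with $\langle g_t,z-z_t\rangle\ge0$. Stop if nothing remains. Every discarded point satisfies

$$
G_\ell(z)\ge G_{a_t}(z_t)\ge M_E(w)-b\delta .
$$

Let $z^\circ$ minimize $G_\ell$ on $F$, for the final model $\ell$. After $O_k(\log(1/\rho))$ steps, the remaining volume is less than that of $(1-\rho)z^\circ+\rho F$. Some point of this set has therefore been discarded. Since $0\le G_\ell\le400kV+72k$ on $F$, convexity gives

$$
M_E(w)-b\delta\le M_\ell(w)+\rho(400kV+72k).
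$$

We have $b\delta\le\gamma r^2/4$. Hence $O_k(\Lambda)$ steps ensure $M_E(w)-M_\ell(w)\le\gamma r^2/2$. There are $O_k(\Lambda)$ radii and $O_k(\Lambda)$ levels per radius, which gives the stated number of cuts.

*Proof of (B.3).* The functions $M_E\ge M_\ell$ are Moreau envelopes, so they are convex and $1$-smooth. Thus (B.1), with $1$ in place of $K$, applies to their difference. It extends the bound from the net to

$$
M_E-M_\ell\le2\gamma r^2\qquad\text{on }S.
$$

Fix $u\in F$, and let $v$ be the smallest level with $v\ge\ell(u)$. For all $w\in S$,

$$
M_E(w)\le\tfrac12\|u-w\|^2+2\gamma r^2<10kr^2=bv/40 .
$$

The minimizer defining $M_E(w)$ therefore lies in $C=\{z\in F:E(z)\le41v/40\}$. So $C$ is nonempty, and

$$
\operatorname{dist}(w,C)^2\le\|u-w\|^2+4\gamma r^2 .
$$

Let $z$ be the projection of $u$ onto $C$. If $z\ne u$, extend the ray from $z$ through $u$ to a point $w\in S$. Then $\operatorname{dist}(w,C)=\|w-u\|+\|u-z\|$, which gives $\|u-z\|\le2\gamma r$. By (B.1) and Young's inequality,

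$$
E(u)\le\tfrac{41}{40}E(z)+41\cdot\tfrac K2(2\gamma r)^2\le\big(\tfrac{41}{40}\big)^2v+82W^2r^2 .
$$

Finally, $v\le\frac{41}{40}\ell(u)+W^2r^2$, and (B.3) follows. ∎

Now fix a center $x$, and consider the proximal subproblem

$$
P(y)=\frac\sigma2\|y-x\|^2+\sum_i\varphi_i(A_iy),\qquad\varphi_i(u)=f_i(u)+\tfrac12\|u-A_ix\|^2 .
$$

Each $\varphi_i$ is $K$-smooth and $1$-strongly convex. A *$\Gamma$-certificate* consists of a point $\bar x$ and affine functions $a_i\le\varphi_i$ such that

$$
P(\bar x)-\min_y\Big\{\frac\sigma2\|y-x\|^2+\sum_ia_i(A_iy)\Big\}\le\Gamma .
$$

**Lemma B.2.** *A $\Gamma$-certificate can be turned into a $\Gamma/2$-certificate in $O_k(W\Lambda^4)$ rounds. Worker $i$ sends $O_k(\gamma^{-(k-2)/2}\Lambda^3)$ cuts of accuracy $\delta\Gamma$, all taken within distance $4\sqrt{k\Gamma}$ of $A_i\bar x$.*

*Proof.* **Step 1: normalization.** Put $E_i=\varphi_i-a_i\ge0$. Subtract the certified lower bound from $P$ and translate $\bar x$ to the origin. Divide lengths by $\sqrt\Gamma$ and values by $\Gamma$. Smoothness constants are unchanged, and now

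$$
P(y)=h(y)+\sum_iE_i(A_iy),\qquad h(y)=\frac\sigma2\|y-c\|^2,\qquad P(0)\le1,
$$

for a known point $c$. Since $h(0)\le1$, the condition $h(y)\le2$ implies $\sigma\|y\|^2\le16$, and hence $A_iy\in X$. In one round, each worker sends the model $\ell_i^0\le E_i$ given by Lemma B.1.

**Step 2: the iteration.** Let $Z=X\times[0,2V]$. For a convex body $C\subseteq Z$, define the entropic barrier

$$
\Phi_C(z)=\sup_\theta\Big\{\langle\theta,z\rangle-\log\frac1{|Z|}\int_Ce^{\langle\theta,w\rangle}\,dw\Big\}.
$$

It is smooth in the interior of $C$ and tends to infinity at the boundary. The supremum is attained at $\theta=\nabla\Phi_C(z)$, and the density proportional to $e^{\langle\theta,w\rangle}$ on $C$ then has mean $z$ [16, Section 3]. We need three consequences.

* **(a)** $\Phi_C\ge0$, and $\Phi_C$ increases when $C$ shrinks.
* **(b)** If $z$ is the centroid of a convex body $S\subseteq C$, then $\Phi_C(z)\le\log(|Z|/|S|)$, by Jensen's inequality.
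* **(c)** If $z\in\operatorname{int}C$ and $C'\subseteq C$ lies in a half-space that excludes $z$, then for all $z'$,
$$
\Phi_{C'}(z')\ge\Phi_C(z)+\langle\nabla\Phi_C(z),z'-z\rangle+0.4 .
$$

For (c), use $\theta=\nabla\Phi_C(z)$ in the supremum defining $\Phi_{C'}$. By Grünbaum's inequality, the integral over $C'$ is at most $1-1/e<e^{-0.4}$ times the integral over $C$.

Set $\rho=1/(200mV)$, $H=\log(2\rho^{-(k+1)})$ and $n=600H\log(2m)$. Let $T=2^J$, where $J\ge1$ is the smallest integer with $2^J\ge25000J^2Wn$. Then $n=O_k(\Lambda^2)$ and $T=O_k(W\Lambda^4)$. The initial weights are $\omega_i^0=1/(100Hm)$.

In round $t=0,\dots,T-1$, let $C_i^t=\{(u,v)\in Z:v\ge\ell_i^t(u)\}$. The master computes the minimizer $(y^t,v^t)$ and the minimum $\Psi_t^\star$ of

$$
\Psi_t(y,v)=h(y)+\sum_iv_i+\sum_i\omega_i^t\,\Phi_{C_i^t}(A_iy,v_i).
$$

Worker $i$ computes a $\delta$-cut $a$ of $E_i$ at $A_iy^t$.

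* If $a(A_iy^t)>v_i^t$, the worker sends it. The master sets $\ell_i^{t+1}=\max(\ell_i^t,a)$ and $\omega_i^{t+1}=(1+\frac1{300H})\omega_i^t$.
* Otherwise, the worker is silent and its model and weight are unchanged. In this case $E_i(A_iy^t)\le v_i^t+\delta$.

**Step 3: each worker speaks at most $n$ times.** Replace each barrier in $\Psi_t$ by its tangent plane at the minimizer. By stationarity, the result is $\Psi_t^\star+\frac\sigma2\|y-y^t\|^2$. So (a) and (c) give, for $t<t'\le T$,

$$
\Psi_{t'}(y,v)\ge\Psi_t^\star+\frac\sigma2\|y-y^t\|^2+0.4\sum_{i\text{ speaks at }t}\omega_i^t.\tag{B.4}
$$

Write $\Omega_t=\sum_i\omega_i^t$. Summing (B.4) over consecutive rounds and using $\Psi_0^\star\ge0$ yields

$$
\Psi_t^\star\ge120H(\Omega_t-\Omega_0).
$$

For an upper bound, let $y^\circ$ minimize the final model $h(y)+\sum_i\ell_i^T(A_iy)$, and let $P^\circ\in[0,1]$ be the minimum. Then $A_iy^\circ\in X$, and every $C_i^t$ contains

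$$
(1-\rho)\big(A_iy^\circ,\ell_i^T(A_iy^\circ)\big)+\rho\,(X\times[V,2V]).
$$

The centroids of these sets correspond to the common point $y=(1-\rho)y^\circ$. Evaluating $\Psi_t$ there and using (b),

$$
\Psi_t^\star\le P^\circ+\rho(1+1.5mV)+H\Omega_t\le P^\circ+0.01+H\Omega_t .
$$

Since $H\Omega_0=0.01$, the two bounds give $119H\Omega_t\le2.21$. Consequently,

$$
\Omega_t\le2\Omega_0,\qquad h(y^t)+\sum_iv_i^t\le\Psi_t^\star\le P^\circ+0.03.\tag{B.5}
$$

No weight can grow by more than a factor $2m$, so no worker speaks more than $n$ times.

**Step 4: the iterates are stable.** By (B.4), $\sigma\|y^{t'}-y^t\|^2\le2(\Psi_{t'}^\star-\Psi_t^\star)$ for $t<t'$. Hence the increments $\Delta y$ over the dyadic subintervals of $[0,T-1]$ of any one length satisfy $\sum\sigma\|\Delta y\|^2\le2.06$. Each $y^t-y^0$ is a sum of at most $J$ dyadic increments. Cauchy–Schwarz and Assumption 2.3 give

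$$
\sum_i\max_{t<T}\|A_i(y^t-y^0)\|^2\le J\sum_{\text{dyadic}}\sigma\|\Delta y\|^2\le2.06J^2 .
$$

Since $\sum_i\|A_iy^0\|^2\le16$, we obtain

$$
\sum_i\max_{t<T}\|A_iy^t\|^2\le37J^2.\tag{B.6}
$$

**Step 5: averaging.** Let $\alpha=0.9/T$, $\bar y=\alpha\sum_{t<T}y^t$ and $\zeta=2Wn/T\le1/(12500J^2)$. Fix a worker $i$ and put $u_t=A_iy^t$. For each round in which it speaks, choose $s_t$ as in (B.2). Then

$$
A_i\bar y=\sum_{\text{silent}}\alpha\,u_t+\sum_{\text{speaks}}\frac\alpha{s_t}\,(s_tu_t).
$$

The coefficients in the second sum add up to at most $\zeta$. All coefficients together add up to a number in $[0.9,1]$. Place the remaining weight at the origin. Convexity, (B.2) and $0\le\ell_i^0(u_t)\le v_i^t$ give

$$
E_i(A_i\bar y)\le0.1E_i(0)+\delta+1.1\,\alpha\sum_tv_i^t+\zeta\Big(2E_i(0)+84\max_t\|u_t\|^2+\frac1m\Big).
$$

Also $h(\bar y)\le0.1h(0)+\alpha\sum_th(y^t)$. Adding these inequalities and using (B.5) and (B.6),

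$$
P(\bar y)\le0.1+0.1+0.99(P^\circ+0.03)+3111J^2\zeta\le P^\circ+\tfrac12 .
$$

Finally, choose $g_i\in\partial\ell_i^T(A_iy^\circ)$ with $\nabla h(y^\circ)+\sum_iA_i^Tg_i=0$. The corresponding tangent planes are affine minorants of the $E_i$, and they certify the lower bound $P^\circ$. Adding them to the $a_i$ and undoing the normalization gives a $\Gamma/2$-certificate at $\bar y$. ∎

We now prove Theorem 4.1. Suppose the center $x$ satisfies $f(x)-f^\star\le\bar\varepsilon$. Initially $x=0$ and $\bar\varepsilon=\varepsilon_0$. We have $f(y)\le P(y)\le f(y)+\sigma\|y-x\|^2$. Strong convexity, applied at $y=x+(x^\star-x)/3$, therefore gives

$$
\min P\le f^\star+\tfrac23\bar\varepsilon .
$$

Each worker first sends the cut of Lemma 3.3 at $A_ix$, with accuracy $\bar\varepsilon/m$. Since $\|\nabla f(x)\|^2\le2\sigma\kappa\bar\varepsilon$, these cuts certify at $x$ a gap of at most

$$
\bar\varepsilon+\frac1{2\sigma}\Big\|\sum_iA_i^T\hat g_i\Big\|^2\le\bar\varepsilon+\frac{\|\nabla f(x)\|^2}{\sigma}+\bar\varepsilon\le4\kappa\bar\varepsilon .
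$$

After $\lceil\log_2(48\kappa)\rceil$ applications of Lemma B.2, the gap is at most $\bar\varepsilon/12$. The resulting point has error at most $3\bar\varepsilon/4$ and becomes the next center. Hence $O(\Lambda^2)$ applications of Lemma B.2 reach accuracy $\varepsilon$.

It remains to count bits. Every certified point has error at most $5\kappa\varepsilon_0$. By strong convexity, all local query points thus have norm $O_k(\sqrt{\kappa\varepsilon_0})$. The transmitted values are $O_k(\kappa^2\varepsilon_0)$ in magnitude, and the gradients have norm $O_k(\kappa^{3/2}\sqrt{\varepsilon_0})$. Every requested accuracy is at least $\varepsilon_0e^{-O_k(\Lambda)}$, so a cut takes $O_k(\Lambda)$ bits. Query points need not be sent, because the master can recompute them from earlier cuts. The stated bounds on $R$ and $B$ follow. ∎

## Appendix C. Proof of Theorem 5.1

We construct a random instance in which every accurate solution reveals the endpoint of a path through $2R$ hidden permutations. We then show that an $(R,B)$-protocol cannot find this endpoint.

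Symbols from Appendix B are not carried over. The notation $a\lesssim b$ means $a\le C(\log\kappa)^Cb$, with $C$ depending only on $k$ and $\eta$. Constants in $O(\cdot)$ may also depend on $k$ and $\eta$.

### C.1. Parameters and hidden data

Let $p=2^{\lceil6k/\eta\rceil}$, and let $N=p^h$ be the smallest power of $p$ with $N\ge\kappa^k$. Then $2^h\le2\kappa^{\eta/6}$. Let $M$ be the smallest power of $p$ with $M\ge2^hB\log^4\kappa$. Put

$$
D=2R,\qquad\gamma=c_kM^{-2/(k-2)},\qquad n=40h,\qquad q=p^n=N^{40},
$$

where $c_k\le1/2$ is a small positive constant. The hypothesis on $R$ and $B$ gives $M\le N$ for large $\kappa$, and

$$
\frac{2^hD}{\gamma}\lesssim8^hR\,B^{2/(k-2)}\lesssim\kappa^{1/2-\eta/2},\qquad\frac{MD}{N}\lesssim\kappa^{-3k/4}\le\kappa^{-2}.\tag{C.1}
$$

Choose a set $\Theta\subseteq\mathbb F_N$ of $M$ slopes. A *state* is a line in $\mathbb F_N^2$ whose slope $\theta(s)$ lies in $\Theta$. The set $\mathcal S$ of states has $NM=p^\nu$ elements, and we identify it with the words of length $\nu\le2h$ over $\mathbb F_p$. Each point lies on $M$ states, and two states share at most one point.

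Draw independent uniform permutations $\pi_0,\dots,\pi_{D-1}$ of $\mathcal S$, one for each *layer*. Fix a state $s_0$, and let $s_{l+1}=\pi_l(s_l)$.

For each layer $l$, state $s$ and position $j\le\nu$, build a tree with labels in $\mathbb F_p$, using fresh randomness.

* The root is labeled with the $j$th digit of $\pi_l(s)$.
* A node at depth less than $h$ is a *sharing node*. It draws a uniform polynomial of degree at most $p/2$ whose coefficient of degree $p/2$ equals its label. Its $p$ children are labeled with the values of this polynomial on $\mathbb F_p$.
* The $N$ labels at depth $h$ are the *shares*, indexed by $\xi\in\mathbb F_N$. For each share $z$, draw a uniform pair $\alpha,\beta\in\mathbb F_p^n$ with $\langle\alpha,\beta\rangle=z$.
* Each share is the top of a chain of $n$ *product nodes*, labeled with the partial sums of $\langle\alpha,\beta\rangle$. The children of the $i$th node are the previous node, if any, and two leaves labeled with the $i$th entries of $\alpha$ and $\beta$.

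The leaves of a tree are thus indexed by pairs $(\xi,i)$ with $1\le i\le2n$.

**Lemma C.1.** *The joint law of any fixed set of fewer than $N/2^h=(p/2)^h$ shares of a tree does not depend on the root label.*

*Proof.* Use induction on $h$. For $h=0$ the set is empty. For $h\ge1$, fewer than $p/2$ children of the root have $(p/2)^{h-1}$ or more of the chosen shares below them. The labels of these children are independent and uniform, whatever the root label is. By induction, the chosen shares below each other child have a law that does not depend on that child's label. The subtrees are independent given the children's labels, which proves the claim. ∎

### C.2. The optimization problem

For small enough $c_k$, a packing of the sphere gives unit vectors $\omega_\theta\in\mathbb R^{k-1}$, $\theta\in\Theta$, with pairwise inner products at most $1-\gamma$. For $u=(u_1,\bar u)\in\mathbb R^k$ and $Y\subseteq\Theta$, define

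$$
\phi_\theta(u)=\langle\omega_\theta,\bar u\rangle-(1-\gamma)u_1,\qquad w_\theta=(1,(1-\gamma)\omega_\theta),
$$

$$
K_Y=\{u:\phi_\theta(u)\le0\text{ for all }\theta\in Y\}.
$$

Let $\mathbf e_1$ be the first unit vector. Direct substitution gives

$$
\phi_\theta(w_\theta)=0,\qquad w_\theta\in K_Y,\qquad w_\theta-\gamma\mathbf e_1\in K_Y\ \text{ if }\theta\notin Y.\tag{C.2}
$$

Each layer $l<D$ has four groups of variables and constraints. We omit the layer index where possible.

**Routing.** For each state $s$ and each word $y$ of length at most $\nu$, there is a variable $b_{s,y}$. Write $b_s$ when $y$ is empty. For each tree node $v$ and each $c\in\mathbb F_p$, there is a variable $a_{v,c}$. For $|y|<\nu$ and $s'\in\mathcal S$, impose

$$
b_{s,y}\le\sum_cb_{s,yc},\qquad b_{s,yc}\le a_{\operatorname{root}(s,|y|+1),\,c},\qquad b^l_{s,s'}\le b^{l+1}_{s'}.
$$

Layer $D$ consists only of the variables $b^D_s$. There is also one *source constraint*, $b^0_{s_0}\ge1$.

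**Decoding.** For an inner node $v$, consider the admissible tuples $\tau$ of labels for its children. At a sharing node, these are the value tables of polynomials of degree at most $p/2$. At a product node, all tuples are admissible. Each tuple determines a label $\tau^\uparrow$ for $v$. Introduce variables $\rho_{v,\tau}$ and impose, for every $c$ and every child $v'$,

$$
\rho_{v,\tau}\ge0,\qquad a_{v,c}\le\sum_{\tau:\,\tau^\uparrow=c}\rho_{v,\tau},\qquad\sum_{\tau:\,\tau_{v'}=c}\rho_{v,\tau}\le\lambda_v\,a_{v',c}.
$$

Here $\lambda_v=\sqrt p$ at sharing nodes and $\lambda_v=1$ at product nodes.

**Addressing.** For each point $P\in\mathbb F_N^2$ there is a vector variable $g(P)\in\mathbb R^k$. We enforce

$$
g(P)=N^{-1/2}\sum_{s\ni P}b_sw_{\theta(s)}-N^{-3/2}\sum_{s\in\mathcal S}b_sw_{\theta(s)}\tag{C.3}
$$

through the following linear circuit, with one variable and one equation for each gate. Let $\chi(t)=(-1)^{\operatorname{Tr}t}$ be the canonical additive character of $\mathbb F_N$. Write $b_{(\theta,\zeta)}$ for the variable of the line with slope $\theta$ and intercept $\zeta$.

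1. Compute $\hat b_\theta(t)=N^{-1/2}\sum_\zeta b_{(\theta,\zeta)}\chi(t\zeta)$.
2. For $t\ne0$, set $\hat g(t\theta,t)=\hat b_\theta(t)w_\theta$. These positions are distinct. Set all other entries of $\hat g$ to zero.
3. Compute $g(\xi,\xi')=N^{-1}\sum_{t,t'}\hat g(t,t')\chi(t\xi+t'\xi')$.

Fourier inversion gives (C.3). Up to reindexing, steps 1 and 3 are Walsh–Hadamard transforms. Each consists of $O(\log N)$ orthogonal stages of gates $x''=(x\pm x')/\sqrt2$. Step 2 has operator norm at most $\sqrt2$.

**Hidden constraints.** Fix a point $P=(\xi,\xi')$, a position $j\le\nu$, an index $i\le2n$ and a symbol $c$. For each slope $\theta$, let $v_\theta$ be the leaf $(\xi,i)$ of the tree $(s,j)$, where $s$ is the line through $P$ with slope $\theta$. Introduce new variables $o\in\mathbb R$ and $u\in\mathbb R^k$, and impose

$$
a_{v_\theta,c}\le o\quad(\theta\in\Theta),\qquad u=g(P)-\gamma\,o\,\mathbf e_1,\qquad u\in K_Y,
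$$

where $Y=\{\theta:\text{the label of }v_\theta\text{ is not }c\}$.

Only the cone constraints $u\in K_Y$ depend on the hidden data. Each layer has $2n\nu pN^2$ of them. Each one depends either only on the vectors $\alpha$ of its layer, or only on the vectors $\beta$.

**Making the system sparse.** Call a constraint $x\le x'$ between two variables a *comparison*. Each variable is the left side of at most two comparisons. Make three replacements.

1. Replace all comparisons with a common right side by a balanced binary tree of comparisons through new variables. Now each constraint involves $O(1)$ variables, and each variable occurs in $\lesssim1$ constraints.
2. Use partial sums to split linear constraints into constraints with at most three variables.
3. Replace each variable by one copy per occurrence, and join the copies by a path of equations.

In the final system, each constraint has at most $k$ variables and each variable occurs at most three times. Its size is $\lesssim D(NM)^2$, hence at most $\kappa^{3k}$.

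Give each final constraint to a separate worker, and write it as $A_ix\in C_i$. Assign each variable $x_j$ to one worker whose constraint contains it. With $\lambda=\kappa/3-1$, let

$$
f_i(A_ix)=\frac\lambda2\operatorname{dist}(A_ix,C_i)^2+\frac12\sum_{j\text{ assigned to }i}x_j^2 .
$$

Assumptions 2.1–2.3 hold with $\mu=1$, $\sigma=3$ and $L=\kappa/3$. Only the source constraint is violated at the origin, so $\varepsilon_0=\kappa^2$ is admissible. We call a worker *hidden* if it holds a cone constraint.

### C.3. Accurate solutions reveal the endpoint

**Lemma C.2.** *For large $\kappa$, every $x$ with $f(x)\le f^\star+1$ satisfies $\|x\|^2\lesssim D$ and $b^D_{s_D}\ge1/2$. Here each original variable is read from its first copy.*

*Proof.* **Step 1: $f^\star\lesssim D$.** In layer $l$, make the following assignment.

* Set $b_{s_l,y}=1$ for all prefixes $y$ of $s_{l+1}$. In the last layer, set $b^D_{s_D}=1$.
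* In the trees of $s_l$, give the variables of the true labels and true tuples the value $p^{-t/2}$ at depth $t\le h$, and $N^{-1/2}$ at greater depths.
* For $P\in s_l$, set $o=N^{-1/2}$ when $c$ is the label of the corresponding leaf of $s_l$.
* Set all other variables $a,b,\rho,o$ to zero, and let the equations determine the rest.

All linear constraints hold. Each tree level and each circuit stage has squared norm $O(1)$, so each layer has squared norm $\lesssim1$.

Let $\theta=\theta(s_l)$. For each cone constraint, the vector $u+N^{-3/2}w_\theta$ equals $0$, $N^{-1/2}w_\theta$ or $N^{-1/2}(w_\theta-\gamma\mathbf e_1)$. The last case occurs only if $\theta\notin Y$. By (C.2), $\operatorname{dist}(u,K_Y)^2\le2N^{-3}$. The total penalty is therefore $\lesssim\kappa D/N\lesssim1$.

Extend the assignment to the sparse system by giving each new comparison node the maximum of its children. Partial sums and copies take their exact values. This increases the squared norm by a factor $\lesssim1$ and adds no penalty.

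**Step 2: violations are small.** Now let $f(x)\le f^\star+1$. Then $\|x\|^2\lesssim D$, and the squared violations of the final constraints add up to $\lesssim D/\kappa$.

The violation of an original constraint is at most a constant times a sum of $\lesssim1$ final violations. The comparisons used below have distinct right sides, so they run through distinct binary trees. Each final constraint is therefore charged $\lesssim1$ times. Let $\delta_l$ be the Euclidean norm of the violations of the original constraints used below in layer $l$, counting the source constraint in layer $0$. Then

$$
\sum_l\delta_l^2\lesssim D/\kappa.\tag{C.4}
$$

**Step 3: the leaves.** Fix $l$, and put $s=s_l$ and $\theta=\theta(s)$. The circuit has $O(\log N)$ stages, all but one of them orthogonal. Thus (C.3) holds up to an error of total Euclidean norm $\lesssim\delta_l$.

Apply $\phi_\theta$ to (C.3) at the points of $s$. The term of $s$ itself vanishes by (C.2). The first sum has $M$ terms, and every other state meets $s$ at most once. By Cauchy–Schwarz, the squared contributions of this sum, added over $P\in s$, are at most $4(M/N)\sum_{s'}b_{s'}^2$. The same bound holds for the second sum. With (C.1), we obtain

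$$
\Big(\sum_{P\in s}\phi_\theta(g(P))^2\Big)^{1/2}\lesssim\delta_l+\sqrt{MD/N}\lesssim\delta_l+1/\kappa .
$$

For a node $v$ in a tree of $s$, define its *wrong mass* by

$$
e_v=\sum_{c\ne\operatorname{label}(v)}(a_{v,c})_+ .
$$

Let $v$ be a leaf and $c$ a wrong symbol. The associated cone has $\theta\in Y$, so $\phi_\theta(u)\le\sqrt2\operatorname{dist}(u,K_Y)$. Up to the violations of the two associated linear constraints,

$$
a_{v,c}\le o,\qquad\gamma(1-\gamma)\,o=\phi_\theta(u)-\phi_\theta(g(P)).
$$

Hence the wrong masses of the leaves of $s$ have Euclidean norm $\lesssim\Xi_l$, where

$$
\Xi_l=(\delta_l+1/\kappa)/\gamma .
$$

**Step 4: the roots.** Let $\epsilon_v$ be the norm of the violations of the decoding constraints at $v$. At a product node, a tuple with a wrong value of $\tau^\uparrow$ has at least one wrong entry. Thus $e_v\le\sum_{v'}e_{v'}+O(\epsilon_v)$, where the sum is over the children. The chains have length $n\lesssim1$, so the wrong masses at depth $h$ have norm $\lesssim\Xi_l$.

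At a sharing node, a tuple with a wrong value of $\tau^\uparrow$ comes from a different polynomial. It therefore has at least $p/2$ wrong entries, and

$$
e_v\le\frac2p\sqrt p\sum_{v'}e_{v'}+O(\epsilon_v)\le2\Big(\sum_{v'}e_{v'}^2\Big)^{1/2}+O(\epsilon_v).
$$

From one level to the next, the norm of the wrong masses at most doubles, apart from an additive $O(\delta_l)$. Each root of $s$ thus has wrong mass $\lesssim2^h\Xi_l$.

**Step 5: the path.** Follow the routing constraints along the digits of $s_{l+1}$. Each digit loses at most the wrong mass of the corresponding root, plus $O(\delta_l)$. Therefore $b^l_{s_l}-b^{l+1}_{s_{l+1}}\lesssim2^h\Xi_l$. Summing over the layers and using (C.4) and (C.1),

$$
1-b^D_{s_D}\lesssim\frac{2^h}{\gamma}\Big(\sqrt D\sqrt{D/\kappa}+\frac D\kappa\Big)\lesssim\kappa^{-\eta/2}.
$$

This bound tends to zero. ∎

### C.4. Few bits reveal few pointers

Fix all random bits of the protocol, so that it is deterministic. A layer has $G=\nu N^2M\le N^4$ shares $z_1,\dots,z_G$. Collect their vectors into $\boldsymbol\alpha,\boldsymbol\beta\in(\mathbb F_p^n)^G$, so that $z_i=\langle\boldsymbol\alpha_i,\boldsymbol\beta_i\rangle$.

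For the analysis, we add information to the transcript. For each layer, we maintain the sets $\mathcal A,\mathcal B\subseteq(\mathbb F_p^n)^G$ of values of $\boldsymbol\alpha,\boldsymbol\beta$ that agree with the messages and answers so far. We also maintain a set $I$ of *exposed* shares, on which both sides are known. Initially $\mathcal A$ and $\mathcal B$ are the full space and $I$ is empty.

Call $\mathcal A$ *spread* if, for every nonempty set $J$ of unexposed shares, no value on $J$ is taken by more than a fraction $q^{-3|J|/4}$ of $\mathcal A$. Define this for $\mathcal B$ in the same way. After each round, repeat the following *test* in each layer until both sets are spread:

> Choose, by a fixed rule, a side, a set $J$ and a value that violate the condition. Reveal whether the true input of that side takes this value on $J$. If it does, also reveal the other side on $J$, and add $J$ to $I$.

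Each test shrinks a set or enlarges $I$, so the process stops. Let $\mathcal H_r$ be the history of all messages and tests through round $r$. Each value of $\mathcal H_r$ corresponds to an event of the form

$$
\bigcap_l\{\boldsymbol\alpha^l\in\mathcal A_l,\ \boldsymbol\beta^l\in\mathcal B_l\}.
$$

In particular, the layers remain independent given $\mathcal H_r$.

Call a state *open* if at least $N/2^h$ of its shares are exposed. If more than half the states of a layer are open, declare all of them open. Let $O_l^r$ be the set of open states of layer $l$ after round $r$. These sets increase with $r$, and $O_l^0$ is empty. Moreover, $O_l^r$ is determined by $\mathcal H_{r-1}$ and the data of layer $l$.

**Lemma C.3.** *For large $\kappa$, the following hold uniformly over protocols and layers.*

1. *If $s\notin O_l^r$, then $\Pr(\pi_l(s)=s'\mid\mathcal H_r)\le4/|\mathcal S|$ for every $s'$.*
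2. *$\mathbf E|O_l^R|=o(|\mathcal S|)$.*

*Proof.* **Part 1.** Let $\boldsymbol\alpha'$ and $\boldsymbol\beta'$ be independent and uniform on the spread sets $\mathcal A$ and $\mathcal B$. Let $\chi$ now be a nontrivial additive character of $\mathbb F_p$. Take nonzero coefficients $t_i\in\mathbb F_p$ on a nonempty set $J$ of unexposed shares.

The $q^{|J|}\times q^{|J|}$ matrix with entries $\chi(\sum_{i\in J}t_i\langle\boldsymbol\alpha_i,\boldsymbol\beta_i\rangle)$ has orthogonal rows, so its operator norm is $q^{|J|/2}$. The probability vectors of $\boldsymbol\alpha'_J$ and $\boldsymbol\beta'_J$ each have squared norm at most $q^{-3|J|/4}$. Therefore

$$
\Big|\mathbf E\,\chi\Big(\sum_{i\in J}t_i\langle\boldsymbol\alpha'_i,\boldsymbol\beta'_i\rangle\Big)\Big|\le q^{-|J|/4}.
$$

These bounds add up to at most $(1+pq^{-1/4})^G-1=o(1)$. By Fourier inversion, every value of the vector of unexposed inner products has probability $(1+o(1))p^{-(G-|I|)}$.

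The number of pairs in $\mathbb F_p^n\times\mathbb F_p^n$ with inner product $c$ is

$$
q(q-1)/p+q\,\mathbf 1\{c=0\}.\tag{C.5}
$$

These numbers differ by a factor at most $1+p/(q-1)$, whose $G$th power is $1+o(1)$. Hence the true likelihood $\Pr(\boldsymbol\alpha\in\mathcal A,\boldsymbol\beta\in\mathcal B\mid z)$ is zero if $z_I$ disagrees with the history, and is otherwise constant up to a factor $1+o(1)$. It follows that the posterior law of $(\pi_l,z)$ is pointwise at most twice the prior law conditioned on $z_I$, with $I$ treated as a fixed set.

By Lemma C.1, the likelihood of $z_I$ does not depend on the images of the non-open states. So under this conditioned prior, once the images of the open states are given, the rest of $\pi_l$ is a uniform bijection. If any state is not open, this bijection has at least $|\mathcal S|/2$ elements. This proves part 1.

**Part 2.** Fix the data of all other layers, and fix the shares $z$ of layer $l$. The messages of one worker are described by at most $B$ pairs of a round and a bit. The hidden workers of the layer therefore have at most $2^Q$ joint message sequences, where

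$$
Q=2n\nu pN^2B\log_2(2R+1).
$$

Consider the tests on a given side and a given set $J$. Each negative answer removes more than a fraction $q^{-3|J|/4}$ of a set that starts with $q^G$ elements and never becomes empty. At most one answer is positive. So there are at most $2Gq^{3|J|/4}\log q$ such tests in the whole run.

Describe a positive test by its side, its set $J$, its position among the tests on that side and set, and the values revealed on the other side. For $|J|=i$, the number of descriptions is at most

$$
2\cdot G^i\cdot2Gq^{3i/4}\log q\cdot q^i\le(4G^2q^{7/4}\log q)^i .
$$

The layer's message sequence and the list of its positive tests determine the entire history: replay the process, and answer every unlisted test negatively. An integer $j$ has at most $2^j$ compositions. Hence at most $2^Q(8G^2q^{7/4}\log q)^j$ final histories have $|I|=j$.

Each of these histories fixes both vectors for $j$ shares. Given $z$, the pairs are independent, so by (C.5) the history has probability at most $(2p/q^2)^j$. Since $G^2\le N^8$ and $q^{1/4}=N^{10}$,

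$$
\Pr(|I|=j)\le2^Q\big(16pG^2q^{-1/4}\log q\big)^j\le2^{Q-j}.
$$

Thus $\mathbf E|I|\le Q+3$. Finally, $|O_l^R|\le2\cdot2^h|I|/N$, and the choice of $M$ gives

$$
\frac{\mathbf E|O_l^R|}{|\mathcal S|}=O\Big(\frac{2^hB\log^3\kappa}{M}\Big)=O\Big(\frac1{\log\kappa}\Big).
$$

This proves part 2. ∎

### C.5. The endpoint stays hidden

We now prove Theorem 5.1. Define the *frontier* $F_r$ as the first layer $l$ with $s_l\notin O_l^r$. Put $F_r=D$ if there is no such layer.

Fix $l'<l\le D$, and condition on $\mathcal H_r$ and on the data of all layers other than $l'$. This determines $s_0,\dots,s_{l'}$, and hence whether $F_r=l'$. It also determines the bijection that takes $s_{l'+1}$ to $s_l$. By conditional independence of the layers and Lemma C.3,

$$
\text{on }\{F_r=l'\},\text{ each value of }s_l\text{ has conditional probability at most }4/|\mathcal S|.\tag{C.6}
$$

Call a layer $l<D$ *early* if, for some round $r$, we have $s_l\in O_l^r\setminus O_l^{r-1}$ and $F_{r-1}<l$. The set $O_l^r\setminus O_l^{r-1}$ is determined by $\mathcal H_{r-1}$ and the data of layer $l$. It is therefore fixed under the conditioning in (C.6) at time $r-1$. Summing over the disjoint events $\{F_{r-1}=l'\}$, and then over $r$, gives

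$$
\Pr(l\text{ is early})\le\frac4{|\mathcal S|}\sum_{r=1}^R\mathbf E|O_l^r\setminus O_l^{r-1}|=\frac{4\,\mathbf E|O_l^R|}{|\mathcal S|}=o(1).
$$

Suppose $F_R=D$. Then each $s_l$ with $l<D$ becomes open in some round $r$, and $F_{r-1}\le l$ for that round. Equality holds for at most one layer per round. So at least $D-R=D/2$ layers are early. Markov's inequality gives $\Pr(F_R=D)=o(1)$.

The output $x$ is determined by $\mathcal H_R$. By Lemma C.2, there is a fixed number $D'\lesssim D$ such that, whenever $f(x)\le f^\star+1$, the state $s_D$ indexes one of the $D'$ largest entries of $(b_s^D)_{s\in\mathcal S}$. Applying (C.6) with $l=D$ and $r=R$,

$$
\Pr\big(f(x)\le f^\star+1\big)\le\Pr(F_R=D)+\frac{4D'}{NM}=o(1).
$$

This bound is uniform over the fixed random bits, so it also holds for randomized protocols. For large $\kappa$, some instance in the support of the distribution therefore has success probability at most $1/10$. ∎
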